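# A SINGLE PI-SIGMA NEURAL NETWORK IS A UNIVERSAL CLASSIFIER

Claude

*Autonomous unpublished manuscript*

**Abstract:** A pi-sigma neural network (PSNN) applies an activation function to one product of affine functions, and it is usually said not to be a universal approximator. This paper determines when a single PSNN with at least two input variables is universal in the sense of convergence in measure. For any Borel activation function and any set $V$ of at least two output values, all $V$-valued functions can be approximated under all input distributions if and only if every point of $V$ is a *plateau value* of the activation function. This is an explicit one-variable condition. In particular, the logistic PSNN is a universal classifier, and some analytic activation functions make the PSNN a universal approximator. For sigmoids and inputs with a density, we find all the approximable functions. The main tool is a Nikodym-type arrangement of hyperplanes. It gives one fixed network with $n$ summation nodes which can be pruned to classify any region with Lipschitz boundary with error $O(1/\log n)$. We also decide exactly when the global minimizers of the smoothing $L_{1/2}$ error function are consistent.

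Key words: *pi-sigma neural network, universal approximation, pruning, Nikodym set, Laguerre–Pólya class, smoothing $L_{1/2}$ regularization*

## 1. Introduction

The pi-sigma neural network (PSNN) of Shin and Ghosh [17] is a higher-order network which multiplies several weighted sums of the inputs and passes the product through an activation function. It produces polynomials of high degree from few weights, and it is used both for classification and for function approximation. Mohamed, Wu and Liu [13] trained and pruned it by an offline gradient method with smoothing $L_{1/2}$ regularization, and gave conditions for convergence to a stationary point. Such results leave open a more basic question: which targets can the network learn at all?

For networks with one additive hidden layer the answer is classical. Sigmoid networks are dense in measure under every input distribution [9], and under mild regularity assumptions an activation function is universal exactly when it is not a polynomial [11]. The PSNN has been regarded as a restricted model, and universality was obtained by adding many pi-sigma units together in a ridge polynomial network [8, 18]. The sign of a single unit, known as the parity machine, can fit finite training sets [2]. This gives no control between the training samples.

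There is a visible obstacle. A product of affine functions changes sign along whole hyperplanes. A hyperplane which follows one piece of a class boundary must continue through regions where no change of sign is wanted. Even the indicator of a quadrant of the plane appears to be out of reach.

We show that the unwanted parts of all the hyperplanes can be hidden in one set of small measure. This leads to a necessary and sufficient condition on the activation function for universality and, for sigmoids, to a complete list of the approximable functions. To our knowledge, neither result was known, nor was it known that a single PSNN is a universal classifier.

The idea of hiding lines in a small set comes from geometric measure theory. It goes back to Besicovitch and to Nikodym [15]. Davies [6] proved that a measurable plane set can be covered by lines without increasing its area; see [7] for higher dimensions and [5] for general measures. Our construction is a relative of the Venetian blinds used in that subject (cf. [3]) and of the Perron-type trees which give logarithmic bounds in the Kakeya problem [10]. Those results concern unions. A product is sensitive to multiplicities, so we need finitely many wedges which cover most points *exactly once*. We also use the Hermite–Biehler argument for real zeros [12] and the classical compactness argument behind the Laguerre–Pólya class [12, 14].

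The paper is arranged as follows. Section 2 describes the network and the error function, and Section 3 states the theorems. Examples are discussed in Section 4. Section 5 contains the proofs, and Section 6 concludes.

## 2. Pi-sigma networks and their limits

This section fixes the notation. Throughout, $d\ge2$, $|A|$ is the Lebesgue measure of a set $A$, and $C_d$ denotes positive constants which depend only on $d$. A *distribution* is a Borel probability measure on $\mathbb R^d$.

### 2.1 Network structure

The network has $p=d+1$ input nodes, one of which carries the constant $1$, and $n$ summation nodes with weights $\omega_j\in\mathbb R^p$. For a Borel activation function $g:\mathbb R\to\mathbb R$, its output at $x\in\mathbb R^d$ is

$$
y=g(P_\omega(x)),\qquad P_\omega(x)=\prod_{j=1}^n\big(\omega_j\cdot(x,1)\big). \tag{1}
$$

Let $\Pi_n$ be the set of these products, and let $\Pi=\bigcup_n\Pi_n$. Constant factors are allowed, so $\Pi_n\subset\Pi_{n+1}$. As in [9], we measure errors under a distribution $\mu$ by

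$$
\rho_\mu(F,G)=\int\min\{1,|F-G|\}\,d\mu .
$$

A Borel function $F$ is *$\mu$-approximable* if $\inf_{P\in\Pi}\rho_\mu(g\circ P,F)=0$. When $F$ and $g$ are bounded, this means that the mean square error can be made arbitrarily small.

Let $\mathcal{LP}$ be the set of limits of sequences in $\Pi$ which converge locally uniformly on $\mathbb C^d$. This is the Laguerre–Pólya class in $d$ variables. By a theorem of Motzkin and Schoenberg [14], it consists of the functions

$$
Q(x)=c\,e^{b\cdot x-x^{\mathrm T}Mx}\prod_{j=1}^m(a_j\cdot x)\prod_{j\ge1}(1+v_j\cdot x)e^{-v_j\cdot x}, \tag{2}
$$

where all the parameters are real, $M$ is positive semidefinite and $\sum_j\|v_j\|^2<\infty$. Eq. (2) is used only in Section 4.

### 2.2 Error function with smoothing $L_{1/2}$ regularization

For training samples $\{x^l,O^l\}_{l=1}^L$, the error function of [13] is

$$
E(\omega)=\frac12\sum_{l=1}^L\big(O^l-g(P_\omega(x^l))\big)^2+\lambda\sum_{j=1}^n\sum_{i=1}^pf^{1/2}(\omega_{ji}). \tag{3}
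$$

Here $\lambda>0$, the number $a>0$ is fixed, $f(t)=|t|$ for $|t|\ge a$, and $f(t)=-\frac{t^4}{8a^3}+\frac{3t^2}{4a}+\frac{3a}8$ for $|t|<a$. If $g$ is continuous, the penalty ensures that $E$ has a global minimizer.

## 3. Main results

We need two definitions.

**Definition 1.** A real number $c$ is a *plateau value* of $g$ if

$$
\inf_{t\ne0}\int_0^1\min\{1,|g(ts)-c|\}\,ds=0 .
$$

The set of plateau values is denoted by $\mathrm{Pl}(g)$.

Thus $g$ must be close to $c$ on most of some interval with an endpoint at the origin.

**Definition 2.** A *colouring* is a Borel map $\chi:\mathbb R^d\to\{1,\dots,m\}$. It has *boundary size at most* $\Lambda\ge1$ if, for all $0<r\le1$, the set of points $x$ such that $\chi$ is not constant on the open ball of radius $r$ about $x$ has measure at most $\Lambda r$. The boundary size of a set is that of the two-colouring which it defines.

Bounded convex sets and bounded Lipschitz domains have finite boundary size.

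**Theorem 3.** *Let $g$ be a Borel function, and let $V\subset\mathbb R$ have at least two points. The following statements are equivalent.*

(i) *Every Borel function $F:\mathbb R^d\to V$ is $\mu$-approximable for every distribution $\mu$.*

(ii) *For all distinct $c_0,c_1\in V$, the function equal to $c_1$ on $\{x_1>0,\ x_2>0\}$ and to $c_0$ elsewhere is approximable for the uniform distribution on $(-1,1)^d$.*

(iii) $V\subset\mathrm{Pl}(g)$.

*In particular, the PSNN is a universal approximator in measure if and only if $\mathrm{Pl}(g)=\mathbb R$.*

**Theorem 4.** *Let $g$ be continuous with finite limits $g(\pm\infty)$. Then $\mathrm{Pl}(g)=\{g(-\infty),g(0),g(+\infty)\}$. If $\mu$ has a density, a Borel function $F$ is $\mu$-approximable if and only if at least one of the following holds:*

(i) $F(x)\in\{g(-\infty),g(0),g(+\infty)\}$ *for $\mu$-almost every $x$;*

(ii) $F=g\circ Q$ *$\mu$-almost everywhere, for some $Q\in\mathcal{LP}$.*

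The next theorem bounds the number of summation nodes. In part (i) the class is read from the sign of the product. In part (ii) it is read from the magnitude, and the bound does not depend on the dimension.

**Theorem 5.** (i) *For each $n\ge2$ there are affine functions $\ell_1,\dots,\ell_n$, depending only on $n$ and $d$, with the following property. For every Borel set $A$ of boundary size at most $\Lambda$, there is $J\subset\{1,\dots,n\}$ such that $\prod_{j\in J}\ell_j$ is positive on $A$ and negative off $A$ at all points of $(0,1)^d$ outside a set of measure at most $C_d\Lambda/\log n$.*

(ii) *Let $\mu$ be a distribution and let $G(x)=\sum_{j=1}^m\sigma_j(\ell_j(x))$ be a network with one hidden layer. Suppose that each $\ell_j$ is affine with $|\ell_j|\le1$ $\mu$-almost everywhere, and that each $\sigma_j$ is Lipschitz with constant $\kappa\ge1$. For $0<\varepsilon<1$ there is $P\in\Pi_n$ with*

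$$
n\le Cm^2\kappa^2\big(m+\log(1/\varepsilon)\big)
$$

*such that, outside a set of $\mu$-measure at most $\varepsilon$, we have $P\ge1/\varepsilon$ wherever $G\ge1$, and $0\le P\le\varepsilon$ wherever $G\le-1$. The constant $C$ is absolute.*

**Theorem 6.** *Let $g(t)=1/(1+e^{-t})$. Let the training samples be independent copies of a pair $(x,O)$, where $x$ has distribution $\mu$ and $O\in[0,1]$, and put $F^*(x)=\mathbb E[O\mid x]$. Suppose that*

$$
n\to\infty,\qquad \frac{n\log n}{L}\to0,\qquad\frac{\lambda n}{L}\to0\qquad\text{as }L\to\infty,
$$

*and let $\hat\omega$ be a global minimizer of Eq. (3). Then $\|g\circ P_{\hat\omega}-F^*\|_{L^2(\mu)}\to0$ in probability if and only if $F^*$ is $\mu$-approximable. In particular:*

(i) *this convergence holds for every $\mu$ when $O=\mathbf 1_A(x)$ for a Borel set $A$;*

(ii) *when $\mu$ has a density, it holds if and only if, $\mu$-almost everywhere, $F^*$ takes its values in $\{0,\frac12,1\}$ or equals $g\circ Q$ for some $Q\in\mathcal{LP}$.*

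## 4. Examples

The examples below are deductions from the theorems. No simulations are involved.

### 4.1 Classification problems

For the logistic function, $\mathrm{Pl}(g)=\{0,\frac12,1\}$. So one logistic PSNN approximates the indicator of any Borel set in mean square, under any distribution.

An exceptional set cannot be avoided. If $P\in\Pi$ is positive at the centre of a ball and negative at a point of its boundary sphere, then some factor vanishes inside the ball, and hence also on the sphere.

The network cannot in general estimate class probabilities. On a cube, the function equal to $0.9$ on one half and to $0.1$ on the other satisfies neither alternative of Theorem 4.

### 4.2 Approximation of the Matyas function

One test problem of [13], called there the Mayas function, is

$$
F(x)=0.26(x_1^2+x_2^2)-0.48x_1x_2,\qquad x\in[-0.5,0.5]^2 .
$$

It is not three-valued, and it has an isolated zero at the origin. For the logistic function, $g\circ Q$ has no zeros. For $g=\tanh$, the zero set of $g\circ Q$ is a union of lines by Eq. (2). In both cases Theorem 4 shows that the mean square error on the square has a positive lower bound which does not depend on the number of summation nodes.

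### 4.3 Universal activation functions

A plateau value of a monotone function must be one of the four limits $g(\pm\infty)$, $g(0\pm)$, by the argument which opens the proof of Theorem 4. Hence no monotone activation function gives a universal approximator.

On the other hand, let

$$
g(t)=\psi(t)\sin\psi(t),\qquad\psi(t)=\log\log(3+t^2).
$$

For fixed $s\in(0,1)$ we have $\psi(ts)-\psi(t)=O(1/\log t)$, so $g(ts)-g(t)\to0$ as $t\to\infty$. Moreover, $g$ takes every real value at arbitrarily large $t$. Thus $\mathrm{Pl}(g)=\mathbb R$, and a single PSNN with this analytic activation function is a universal approximator in measure.

## 5. Proofs

We begin with six lemmas. The first three construct networks, and the other three restrict their limits.

**Lemma 7.** *Let $K\ge1$ be an integer and $N=d(d+1)^K$. There are nonconstant affine functions $\ell_1,\dots,\ell_N$ with the following property. For every colouring $\chi$ of boundary size at most $\Lambda$, there is a Borel set $B$, containing the hyperplanes $\{\ell_j=0\}$, with $|B|\le C_d\Lambda/K$, such that for any nonzero reals $t_1,\dots,t_m$ there are nonzero reals $\gamma_1,\dots,\gamma_N$ satisfying*

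$$
\prod_{j:\ \ell_j(x)<0}\gamma_j=t_{\chi(x)} \tag{4}
$$

*for all $x\in(0,1)^d\setminus B$. If every $t_i$ is $\pm1$, then so is every $\gamma_j$.*

*Proof.* In the plane, the construction cuts the tip off a triangle, dissects the remaining trapezoid into three triangles, and repeats. The point is that all later lines pass close to the discarded tip.

Put $M=K+20$ and

$$
h_k=\frac2{M-k}\quad(0\le k<K),\qquad r_k=\prod_{j<k}(1-h_j)=\frac{(M-k)(M-k-1)}{M(M-1)}\quad(0\le k\le K).
$$

Since $r_k\le(M-k)^2/M^2$, we have

$$
h_k<\frac1{10},\qquad\frac{h_{k+1}}{h_k}\le\frac{22}{21},\qquad h_k^2r_k\le\frac4{M^2},\qquad r_K\le\frac{400}{M^2}. \tag{5}
$$

*Step 1: a tree of wedges.* Write $x=(u,z)\in\mathbb R^{d-1}\times\mathbb R$. An open simplex $D\subset\mathbb R^{d-1}$ has barycentric coordinates $\beta_1,\dots,\beta_d$. They are affine functions on $\mathbb R^{d-1}$ with sum $1$, and $D$ is the set where all of them are positive.

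A *wedge* $v$ consists of a simplex $D_v$ and two affine functions $y_v^-,y_v^+$ on $\mathbb R^{d-1}$, its *bottom* and *top*. We require its *thickness* $y_v^+-y_v^-$ to equal $c_v\beta_i$, where $c_v>0$ and $\beta_i$ is a barycentric coordinate of $D_v$. Its *cell* is

$$
\Delta_v=\{(u,z):u\in D_v,\ y_v^-(u)<z<y_v^+(u)\},\qquad|\Delta_v|=c_v|D_v|/d .
$$

A list of wedges is *stacked* if the top of each is the bottom of the next.

Fix a simplex $D_0\supset(0,1)^{d-1}$. Level $0$ consists of $d$ wedges over $D_0$ with thicknesses $\beta_1,\dots,\beta_d$, stacked from the constant $0$ to the constant $1$.

Let $v$ be a wedge of level $k<K$ with thickness $c_v\beta_i$, and write $h=h_k$. The simplex $D_v'=\{u\in D_v:\beta_i(u)>h\}$ has barycentric coordinates

$$
\beta_i'=\frac{\beta_i-h}{1-h},\qquad\beta_j'=\frac{\beta_j}{1-h}\quad(j\ne i).
$$

On all of $\mathbb R^{d-1}$ they satisfy

$$
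\beta_i=\tfrac12\beta_i'+\tfrac12\beta_i'+\sum_{j\ne i}h\beta_j'. \tag{6}
$$

The children of $v$ are $d+1$ wedges over $D_v'$, stacked from $y_v^-$ to $y_v^+$. Their thicknesses are $c_v$ times the $d+1$ terms on the right of Eq. (6). Their cells are disjoint subsets of $\Delta_v$.

The $N$ wedges of level $K$ are stacked from $0$ to $1$. Let $y_1,\dots,y_N$ be their bottoms, and put $\ell_j(x)=y_j(u)-z$. Every bottom or top in the tree is one of the $y_j$ or the constant $1$.

*Step 2: the cells are small.* At level $k$ we have $c_v\le2^{-k}$, and $D_v$ is a translate of $r_kD_0$, where $r_k\ge(9/10)^k$. So the thickness has gradient of norm at most $C_d(5/9)^k$. Every bottom or top is a sum of at most $d+1$ thicknesses from each level, and therefore has gradient of norm at most $C_d$. Since also $c_v\le r_k$, every cell of level $k$ has diameter less than $C_dr_k$.

*Step 3: the descendants stay close to the tip.* Let $v$ have level $k<K$ and thickness $c_v\beta_i$. Let $u\in D_v\setminus D_v'$, so that $0<\beta_i(u)\le h_k$. Let $w$ be a descendant of $v$ of level $k+s$, where $s\ge1$, and put

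$$
\theta=r_{k+s}/r_k,\qquad H=h_k+\dots+h_{k+s-1}.
$$

Then $h_k\le1-\theta\le H$. By induction on $s$, the barycentric coordinates of $D_w$ are $(\beta_j-a_j)/\theta$, where $a_j\ge0$ and $\sum_ja_j=1-\theta$.

Suppose that each of the $s$ steps from $v$ to $w$ uses one of the first two terms in Eq. (6). Then $w$ has thickness $2^{-s}c_v(\beta_i-a_i)/\theta$ with $a_i=1-\theta$, and $|\beta_i(u)-a_i|\le H$. In the remaining case $c_w\le2^{1-s}c_vH$, and $|\beta_j(u)-a_j|\le1$ for all $j$. In both cases, Eq. (5) gives

$$
|y_w^+(u)-y_w^-(u)|\le\frac{2^{1-s}c_vH}{\theta}\le2s\Big(\frac12\cdot\frac{10}9\cdot\frac{22}{21}\Big)^sc_vh_k\le2s\Big(\frac35\Big)^sc_vh_k .
$$

Each of $y_w^\pm$ differs from $y_v^-$ by a sum of thicknesses of descendants of $v$, at most $d+1$ from each level. Since $\sum_{s\ge1}2s(3/5)^s=7.5$, we obtain

$$
|y_w^\pm(u)-y_v^-(u)|\le8(d+1)c_vh_k . \tag{7}
$$

Define

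$$
B_v=\{(u,z):u\in D_v\setminus D_v',\ |z-y_v^-(u)|\le8(d+1)c_vh_k\}.
$$

As $|D_v\setminus D_v'|\le(d-1)h_k|D_v|$, we have

$$
|B_v|\le16d^3h_k^2|\Delta_v| . \tag{8}
$$

*Step 4: the exceptional set.* Start from level $0$. Replace a wedge by its children whenever its level is less than $K$ and $\chi$ is not constant on its cell. Call the replaced wedges *split* and those which remain at the end *final*. The final wedges are stacked from $0$ to $1$.

Let $B$ be the union of the hyperplanes $\{\ell_j=0\}$, the sets $B_v$ for split $v$, and the cells of level $K$ on which $\chi$ is not constant.

The cells of level $k$ are disjoint. By Step 2 and Definition 2, those on which $\chi$ is not constant have total measure at most $C_d\Lambda r_k$. (If the diameter bound exceeds $1$, use instead that they lie in $D_0\times(0,1)$ and that $\Lambda\ge1$.) By Eq. (5) and Eq. (8),

$$
|B|\le C_d\Lambda\Big(\sum_{k<K}h_k^2r_k+r_K\Big)\le C_d\Lambda\,\frac{4K+400}{M^2}\le\frac{C_d\Lambda}{K}.
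$$

*Step 5: the identity.* For a final wedge $w$, put

$$
I_w(x)=\mathbf 1\{z>y_w^-(u)\}-\mathbf 1\{z>y_w^+(u)\}.
$$

Let $x\in(0,1)^d\setminus B$. If $u\in D_w$, then $I_w(x)=\mathbf 1_{\Delta_w}(x)$. If $u\notin D_w$, then $u\in D_v\setminus D_v'$ for some ancestor $v$ of $w$, and this ancestor is split. Since $x\notin B_v$, Eq. (7) shows that $y_w^-(u)$ and $y_w^+(u)$ lie on the same side of $z$. So $I_w(x)=0=\mathbf 1_{\Delta_w}(x)$ in this case too.

The sum of $I_w(x)$ over the final wedges telescopes to $1$. Hence $x$ lies in exactly one final cell, and $\chi$ is constant on that cell. Choosing points $\xi_w\in\Delta_w$, we get

$$
t_{\chi(x)}=\prod_{w\text{ final}}t_{\chi(\xi_w)}^{\,I_w(x)} .
$$

Collecting the factors which belong to each indicator $\mathbf 1\{z>y_j(u)\}=\mathbf 1\{\ell_j(x)<0\}$ gives Eq. (4). Each $\gamma_j$ is a product of integer powers of the $t_i$. □

**Lemma 8.** *Let $\mu$ be a distribution, $\chi$ a colouring and $\varepsilon>0$. There are affine functions $\ell_1,\dots,\ell_N$ and a compact set $S$ with $\mu(S)>1-\varepsilon$, on which no $\ell_j$ vanishes, such that for any nonzero $t_1,\dots,t_m$, Eq. (4) holds on $S$ with suitable nonzero $\gamma_j$.*

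*Proof.* Choose compact sets $S_i\subset\chi^{-1}(i)$ of total $\mu$-measure greater than $1-\varepsilon/2$. After an affine change of variables they lie in $(0,1)^d$. For small $\delta>0$, their $\delta$-neighbourhoods lie in this cube and are at positive distance from each other. So there is a colouring $\chi'$, constant on each cube of a fine grid and constant outside $[0,1]^d$, which equals $i$ on the $\delta$-neighbourhood of $S_i$. It has finite boundary size.

Apply Lemma 7 to $\chi'$. If $\zeta$ is uniformly distributed in the ball of radius $\delta$ about $0$, Fubini's theorem gives

$$
\mathbb E\,\mu\{x:x+\zeta\in B\}\le C_d\,\delta^{-d}|B|<\varepsilon/2
$$

for large $K$. Fix a $\zeta$ for which this measure is less than $\varepsilon/2$. Use the functions $\ell_j(x+\zeta)$, and take for $S$ a sufficiently large compact subset of $\{x\in\bigcup_iS_i:x+\zeta\notin B\}$. □

**Lemma 9.** *Let $q_1,\dots,q_N$ be nonzero real polynomials in one variable, and let $\ell_1,\dots,\ell_N$ be affine. There is a random $P\in\Pi_n$, with $n=1+2\sum_j\deg q_j$, such that*

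$$
P(x)=Z(x)\prod_{j=1}^Nq_j(\ell_j(x))^2 ,\qquad 0\le Z(x)\le 1,
$$

*and for every $x$ the variable $Z(x)$ has the law of $Z_N=\prod_{j=1}^N\cos^2\phi_j$. Here the $\phi_j$ are independent and uniform on $[0,2\pi]$.*

*Proof.* Replace each zero of $q_j$ in the upper half-plane by its conjugate. The resulting polynomial $A_j$ satisfies $|A_j|=|q_j|$ on $\mathbb R$. Let $A_j^*$ be the polynomial with conjugate coefficients, and consider the real polynomial

$$
\tilde q_j=\tfrac12\big(e^{i\phi_j}A_j+e^{-i\phi_j}A_j^*\big).
$$

If $A_j$ has a nonreal zero, then $|A_j|>|A_j^*|$ in the open upper half-plane, so $\tilde q_j$ has only real zeros. Otherwise $\tilde q_j$ is a real multiple of $q_j$, which has only real zeros. In both cases $\tilde q_j\circ\ell_j\in\Pi$.

For real $t$ we have $\tilde q_j(t)=|q_j(t)|\cos(\phi_j+\arg A_j(t))$, where we set $\arg0=0$. So $P=\prod_j(\tilde q_j\circ\ell_j)^2$ has the required properties. □

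For a finite product $R(y)=\prod_j(1+v_j\cdot y)$ with $v_j\in\mathbb R^d$, write

$$
s(R)=\Big\|\sum_jv_j\Big\|+\Big(\sum_j\|v_j\|^2\Big)^{1/2}.
$$

Convergence of entire functions will always mean locally uniform convergence on $\mathbb C^d$.

**Lemma 10.** *Let $R_k$ be nonconstant products of this form, with $s(R_k)\to s<\infty$. Along a subsequence, $R_k\to R\in\mathcal{LP}$ with $R(0)=1$, and the following statements hold.*

(i) *If $s>0$, then $R$ is nonconstant and $R(\mathbb R^d)\supset(0,1)$.*

(ii) *If $s=0$, there are $b_k>0$ such that $(R_k-1)/b_k\to W$, where $W$ is a nonconstant polynomial and $e^W\in\mathcal{LP}$.*

*Proof.* The inequality $|1+\zeta|\le\exp(\operatorname{Re}\zeta+|\zeta|^2/2)$ gives

$$
|R_k(y)|\le\exp\big(s(R_k)\|y\|+s(R_k)^2\|y\|^2/2\big),\qquad y\in\mathbb C^d .
$$

Montel's theorem provides a convergent subsequence.

(i) At the origin, $\log R_k$ has gradient $\sum_jv_{kj}$ and Laplacian $-\sum_j\|v_{kj}\|^2$. Hence $R$ is nonconstant. If $R$ has a real zero, the claim follows by continuity. Otherwise $R>0$ on $\mathbb R^d$. On each ball about the origin, $R_k$ then has no zeros for large $k$, so $\log R_k$ is concave there. Thus $\log R$ is a nonconstant concave function on $\mathbb R^d$, and $\inf R=0$.

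(ii) Put $b_k=\|\sum_jv_{kj}\|+\sum_j\|v_{kj}\|^2$, which tends to $0$. Expanding the logarithms gives, on compact sets,

$$
R_k(y)-1=\sum_jv_{kj}\cdot y-\frac12\sum_j(v_{kj}\cdot y)^2+O(b_k^{3/2}).
$$

Along a subsequence, $(R_k-1)/b_k\to W=b\cdot y-\frac12y^{\mathrm T}My$, where $M$ is positive semidefinite and $\|b\|+\operatorname{tr}M=1$. For a linear function $\ell$ we have $e^\ell=\lim(1+\ell/k)^k$ and $e^{-\ell^2}=\lim(1-\ell^2/k)^k$. Hence $e^W\in\mathcal{LP}$. □

**Lemma 11.** *Let $Q$ be a nonconstant entire function which is real on $\mathbb R^d$.*

(i) *If $A\subset\mathbb R^d$ is open, $T\subset\mathbb R$ is Borel and $|A\cap Q^{-1}(T)|=0$, then $|Q(A)\cap T|=0$.*

(ii) *Let $\mu$ have a density, and let $Q_k\to Q$ be entire and real on $\mathbb R^d$. If $g_k$ are Borel functions and $g_k\circ Q_k\to F$ in $\mu$-measure, then $g_k\circ Q\to F$ in $\mu$-measure. Consequently $F=h\circ Q$ $\mu$-almost everywhere for some Borel function $h$.*

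*Proof.* (i) By Sard's theorem, almost every value in $Q(A)$ is attained at a point of $A$ where $\nabla Q\ne0$. Near that point we can use $Q$ as a coordinate. Fubini's theorem then shows that $T$ is null in a neighbourhood of the value.

(ii) Let $\Omega$ be the set where the density is positive. Convergence in $\mu$-measure is the same as local convergence in Lebesgue measure on $\Omega$. Since $\nabla Q\ne0$ almost everywhere, it suffices to work on a small cube $U$ about a point where, say, $\partial_1Q\ne0$.

For large $k$, the equation $Q_k(T_kx)=Q(x)$ defines an injective map $T_k$ on $U$ which changes only the first coordinate. These maps tend uniformly to the identity, and their Jacobians tend uniformly to $1$. In particular $|T_k^{-1}(Y)|\le2|Y|$ for all Borel sets $Y$ and large $k$.

It follows that if $\varphi_k\to\varphi$ locally in measure, then $\varphi_k\circ T_k\to\varphi$ in measure on $U$; to see this, approximate $\varphi$ in measure by a continuous function. Applying this to $\varphi_k=\mathbf 1_\Omega\cdot(g_k\circ Q_k)$ and to $\varphi_k=\mathbf 1_\Omega$ gives $g_k\circ Q\to F$ in measure on $\Omega\cap U$.

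Finally, pass to a subsequence which converges $\mu$-almost everywhere. Let $h=\lim g_k$ where this limit exists and is finite, and $h=0$ elsewhere. □

**Lemma 12.** *Let $\mu$ have a density, and suppose that $g\circ P_k\to F$ in $\mu$-measure, where $P_k\in\Pi$. Then at least one of the following holds.*

(a) $F(x)\in\mathrm{Pl}(g)$ *for $\mu$-almost every $x$.*

(b) $F=h\circ Q$ *$\mu$-almost everywhere, with $h$ Borel and $Q\in\mathcal{LP}$. Moreover, along a subsequence, $P_k=t_kR_k$ with $t_k\in\mathbb R$ and $R_k\to R\in\mathcal{LP}$, $R\not\equiv0$.*

*Proof.* If infinitely many $P_k$ are constant, then (b) holds with $R_k=1$. So we may assume that all $P_k$ are nonconstant and that the convergence holds $\mu$-almost everywhere.

By the theorems of Egorov and Lusin, $\mu$-almost all of $\mathbb R^d$ is covered by countably many compact sets on which $F$ is continuous and the convergence is uniform. Call $x_0$ *good* if it is a Lebesgue density point of one of these sets and $P_k(x_0)\ne0$ for all $k$. Then $\mu$-almost every point is good. At a good point, for every positive sequence $\delta_k\to0$,

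$$
g(P_k(x_0+\delta_ky))\to F(x_0)\quad\text{locally in measure in }y. \tag{9}
$$

Put $t_k=P_k(x_0)$ and $R_k(y)=P_k(x_0+y)/t_k$.

*Case 1: $s(R_k)$ has a bounded subsequence at some good point.* Translate that point to the origin and apply Lemma 10 to a subsequence along which $s(R_k)\to s$. This gives the second assertion of (b). If $s>0$, Lemma 11(ii) with $g_k(\tau)=g(t_k\tau)$ shows that $F$ is a Borel function of $R$. If $s=0$, the same lemma with $g_k(\tau)=g(t_k(1+b_k\tau))$ shows that $F$ is a Borel function of $W$, and hence of $e^W$. So (b) holds.

*Case 2: $s(R_k)\to\infty$ at every good point.* Fix a good point, and put $\delta_k=1/s(R_k)$ and $Q_k(y)=R_k(\delta_ky)$. Then $s(Q_k)=1$. By Lemma 10(i), a subsequence converges to a nonconstant $Q$ whose range contains $(0,1)$.

Apply Lemma 11(ii) to Eq. (9), using a Gaussian distribution in $y$. Along a further subsequence, $g(t_kQ(y))\to F(x_0)$ for almost every $y$. By Lemma 11(i), $g(t_k\tau)\to F(x_0)$ for almost every $\tau\in(0,1)$. Dominated convergence gives $F(x_0)\in\mathrm{Pl}(g)$. So (a) holds. □

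We now prove the four theorems in order.

**Proof of Theorem 3.** Statement (i) clearly implies (ii).

*Proof that (ii) implies (iii).* Let $F$ be the function in (ii). By Lemma 12, it suffices to show that $F$ is not almost everywhere of the form $h\circ Q$ with $Q\in\mathcal{LP}$.

Suppose that it is. Then $Q$ is nonconstant. The subsets

$$
A_1=\{x_1>0\text{ and }x_2>0\},\qquad A_0=\{x_1<0\text{ or }x_2<0\}
$$

of $(-1,1)^d$ are open and connected, so $Q(A_0)$ and $Q(A_1)$ are nondegenerate intervals. By Lemma 11(i), $h=c_i$ almost everywhere on $Q(A_i)$. The two intervals therefore have disjoint interiors. Hence, for some real $b$ and some choice of sign, $\pm(Q-b)$ is nonnegative on $A_1$ and nonpositive on $A_0$.

Write $Q-b=x_1^\nu R$, where $R$ is entire and does not vanish identically on $\{x_1=0\}$. Then $R\ne0$ almost everywhere on this hyperplane. The change of sign across its part with $x_2>0$ forces $\nu$ to be odd. The absence of a change of sign across its part with $x_2<0$ forces $\nu$ to be even. This is a contradiction.

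*Proof that (iii) implies (i).* A $V$-valued Borel function is a limit in $\mu$-measure of Borel functions with finitely many values in $V$. So we may assume that $F(x)=c_{\chi(x)}$, where $\chi$ is a colouring and $c_1,\dots,c_m\in\mathrm{Pl}(g)$. Fix $\varepsilon>0$, and take $N$, $\ell_j$ and $S$ from Lemma 8. They are fixed before the numbers $t_i$ are chosen.

The variable $Z_N$ has a density $\varrho$ on $(0,1)$. For a Borel function $\psi$ with values in $[0,1]$, for $\alpha\in[\frac12,1]$ and for $T>0$, we have

$$
\mathbb E\,\psi(\alpha Z_N)\le\mathbb P\{\varrho(Z_N)>T\}+2T\int_0^1\psi(s)\,ds .
$$

Choose $T$ so that the first term is less than $\varepsilon/2$. By Definition 1, there are then nonzero $t_1,\dots,t_m$ such that

$$
\mathbb E\min\{1,|g(t_i\alpha Z_N)-c_i|\}<\varepsilon\qquad\text{for all }i\text{ and all }\alpha\in[\tfrac12,1]. \tag{10}
$$

Let $\gamma_j$ be the corresponding numbers in Eq. (4). Put $e_j=1$ if $\gamma_j<0$, and $e_j=0$ otherwise. Let $\Gamma_j(\tau)=\gamma_j$ for $\tau<0$ and $\Gamma_j(\tau)=1$ for $\tau>0$. The compact set $\ell_j(S)$ does not contain $0$, and $\Gamma_j(\tau)/\tau^{e_j}$ is positive and continuous on it. By the Weierstrass theorem, there is a real polynomial $q_j$ with

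$$
2^{-1/N}\le\frac{\tau^{e_j}q_j(\tau)^2}{\Gamma_j(\tau)}\le1,\qquad\tau\in\ell_j(S).
$$

Multiply the random product of Lemma 9 by $\prod_j\ell_j^{e_j}$. By Eq. (4), the resulting random $P\in\Pi$ satisfies

$$
P(x)=t_{\chi(x)}\,\alpha(x)\,Z(x),\qquad x\in S,
$$

where $\alpha(x)\in[\frac12,1]$ is not random. Eq. (10) and Fubini's theorem give $\mathbb E\,\rho_\mu(g\circ P,F)<2\varepsilon$. Some realization of $P$ therefore has error less than $2\varepsilon$. □

**Proof of Theorem 4.** Letting $t\to0$ and $t\to\pm\infty$ in Definition 1 shows that the three listed numbers are plateau values. Conversely, let $c$ be a plateau value, and take a minimizing sequence $t_k\to t\in[-\infty,\infty]$. Then $g(ts)=c$ for almost every $s\in(0,1)$. If $t$ is infinite, then $c=g(\pm\infty)$. If $t$ is finite, then $c=g(0)$ by continuity.

Functions of type (i) are approximable by Theorem 3. Functions of type (ii) are approximable by the definition of $\mathcal{LP}$ and the continuity of $g$.

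Now let $F$ be approximable and apply Lemma 12. Alternative (a) gives (i). In alternative (b), we may assume that $t_k\to t\in[-\infty,\infty]$. If $t$ is finite, then $F=g\circ(tR)$ almost everywhere, which is (ii). If $t$ is infinite, then $F$ takes only the values $g(\pm\infty)$ almost everywhere, because the zero set of $R$ is null. This gives (i). □

**Proof of Theorem 5.** (i) By enlarging $C_d$, we may assume that $n\ge d(d+1)$. Take the largest $K$ with $d(d+1)^K\le n$, and use the functions of Lemma 7, adding unused ones if necessary. Assign the value $t=1$ to $A$ and the value $t=-1$ to its complement. Put $J=\{j:\gamma_j=-1\}$. Off $B$, the left side of Eq. (4) is the sign of $\prod_{j\in J}\ell_j(x)$. Since $K\ge(\log n)/C_d$, the bound follows.

(ii) Write $G=b+\sum_j\sigma_j\circ\ell_j$ with $\sigma_j(0)=0$. On $[-1,1]$, the function $e^{\sigma_j/\kappa}$ takes its values in $[1/e,e]$ and is Lipschitz with constant $e$. Jackson's theorem [16] states that a function on $[-1,1]$ with Lipschitz constant $\kappa'$ is within $6\kappa'/k$ of a polynomial of degree at most $k$. Hence there are polynomials $q_j$ of degree at most $Cm\kappa$, positive on $[-1,1]$, with

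$$
|\log q_j-\sigma_j/\kappa|\le\frac1{2m\kappa}\quad\text{on }[-1,1].
$$

So $\tilde G=b+\kappa\sum_j\log(q_j\circ\ell_j)$ is within $\frac12$ of $G$, $\mu$-almost everywhere.

Put $T=4(m+\log(1/\varepsilon))$ and $\nu=\lceil2\kappa T\rceil$. Apply Lemma 9 to the polynomials $q_j^\nu$, and multiply by $e^{2\nu b/\kappa}$. This gives a random product with the stated number of factors, such that

$$
P(x)=Z(x)\exp\big(2\nu\tilde G(x)/\kappa\big).
$$

Thus $0\le P\le e^{-2T}\le\varepsilon$ where $G\le-1$, and $P\ge Ze^{2T}$ where $G\ge1$.

The inequality $\sin\phi\ge2\phi/\pi$ on $[0,\pi/2]$ gives $\mathbb E|\cos\phi_j|^{-1/2}\le2$. By Markov's inequality,

$$
\mathbb P\{Z(x)<e^{-T}\}\le2^me^{-T/4}\le\varepsilon .
$$

By Fubini's theorem, some realization has $Z\ge e^{-T}$ outside a set of $\mu$-measure at most $\varepsilon$. Since $e^T\ge1/\varepsilon$, the proof is complete. □

**Proof of Theorem 6.** Let $\mathcal R(P)=\mathbb E(O-g(P(x)))^2$, and let $\mathcal R_L(P)$ be the corresponding sample mean. The difference $\mathcal R(P)-\|g\circ P-F^*\|^2_{L^2(\mu)}$ does not depend on $P$.

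For fixed $x$, the product $P_\omega(x)$ is a polynomial of degree at most $n$ in $np$ parameters, and $g$ is increasing. So the class $g\circ\Pi_n$ has pseudo-dimension $D\le2np\log_2(12n)$ [1, Theorem 8.3]. For a class of $[0,1]$-valued functions of pseudo-dimension $D$, Theorems 17.1 and 18.4 of [1] give

$$
\mathbb P\Big\{\sup_{P\in\Pi_n}|\mathcal R_L(P)-\mathcal R(P)|>\varepsilon\Big\}\le4e(D+1)\Big(\frac{32e}\varepsilon\Big)^De^{-\varepsilon^2L/32}
$$

for $0<\varepsilon<1$. The right side tends to $0$, because $D=o(L)$.

Fix $P^\circ\in\Pi$. For large $n$, represent it with $n$ summation nodes by adding factors equal to $1$. The penalty term of this representation is at most $C^\circ\lambda n$, where $C^\circ$ does not depend on $L$. The minimality of $\hat\omega$ gives

$$
\mathcal R_L(P_{\hat\omega})\le\mathcal R_L(P^\circ)+2C^\circ\lambda n/L .
$$

Since $P^\circ$ is arbitrary, we conclude that

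$$
\|g\circ P_{\hat\omega}-F^*\|_{L^2(\mu)}\to\inf_{P\in\Pi}\|g\circ P-F^*\|_{L^2(\mu)}\quad\text{in probability}.
$$

All these functions are bounded by $1$, so the infimum is zero exactly when $F^*$ is $\mu$-approximable. Statements (i) and (ii) now follow from Theorems 3 and 4. □

## 6. Conclusion

The plateau values of the activation function decide which output values a single PSNN can arrange freely over the input space. With the logistic function, the network can approximate every classification rule under every distribution. For inputs with a density, its other limits are the three-valued functions and the sigmoids of Laguerre–Pólya functions. This also determines when the global minimizers of the smoothing $L_{1/2}$ error function are consistent.

Two questions are not settled here. First, Theorem 6 concerns global minimizers, and it does not assert that a gradient method finds them. Second, we have not proved a lower bound matching Theorem 5(i). The corresponding logarithm is known to be necessary in the planar Kakeya problem [4], but that argument does not account for cancellation between the signs of the factors.
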